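# Marginal Exposure Effects without Excluded Instruments: A Sharp Threshold and Minimax Rates in a Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the exclusion restriction can be relaxed in the additively separable model of Chen and Sasaki (2025), where take-up is the equilibrium of a logit network game with peer effect $0<|\lambda|<4$. Every node's covariate may enter every outcome through unknown functions, provided that direct effects from distance $k$ are at most $\gamma^k$. Covariates are i.i.d., with a density bounded away from zero on a compact interval over which take-up probabilities cross one half. If $|\lambda|\le 4d\gamma/(d-1+\gamma^2)$, marginal exposure effects are identified on no network with degrees at most $d$. Otherwise, they are nonparametrically identified over the support of the propensity score on the infinite $d$-regular tree. In the latter regime, we derive minimax rates for responses that are linear in the unobserved resistance to treatment. On a ring, the rate is exactly $n^{-1/q}$, where $q>2$ diverges at the threshold. On trees with $d\ge3$, the rate near the threshold is exactly a power of $1/\log n$.

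**Keywords:** exclusion restriction, interference, marginal treatment effect, minimax rate, network game

## 1 Introduction

Chen and Sasaki (2025, hereafter CS) extend marginal treatment effects (Heckman and Vytlacil, 2005) to a single large network in which take-up is strategic. They identify marginal exposure effects (MEEs) from an excluded instrument and estimate a linear specification at rate $n^{-1/2}$. Exclusion is demanding in a network, because a node's instrument must be absent from its neighbors' outcome equations as well as its own.

Their model suggests a substitute. Treatments affect outcomes only locally, whereas the equilibrium transmits covariates over arbitrary distances. A remote covariate therefore shifts a node's propensity score and has little direct effect on its outcome. However, distance shrinks the relevance of such an instrument along with its invalidity.

We resolve this trade-off under the assumptions of Section 2, which retain the additive structure of CS and bound direct effects from distance $k$ by $\gamma^k$. For strategic complements, and for substitutes on bipartite networks, a random-walk condition is necessary and sufficient for identification. It yields closed-form thresholds for $\gamma$ on regular trees and lattices. When the condition fails, a zero effect and a positive constant effect generate exactly the same data.

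For the linear specification, we bound the minimax risk on every bounded-degree network. The bounds match up to logarithms when neighborhoods grow polynomially. On the ring, one of the simulation designs of CS, we obtain the exact rate. No $\gamma>0$ permits root-$n$ estimation there, and every exponent in $(0,1/2)$ occurs. On branching trees, the rate is only logarithmic over a whole interval of $\gamma$ below the threshold.

This paper contributes to the literature on network instruments. Using distant covariates as instruments is due to Kelejian and Prucha (1998) and Bramoullé, Djebbari and Fortin (2009). Wang and Jadbabaie (2025) and Canen and Chadha (2026) study the weakness of these instruments in linear models where exclusion is exact. Lin and Vella (2024) and Trinh (2026) develop other network models of endogenous treatment. Our decay condition adapts the approximate neighborhood interference of Leung (2022), and decay of dependence in the logit game was established by Xu (2018). To our knowledge, neither the threshold nor the rates below have appeared before.

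The paper is also related to identification without exclusion. Escanciano, Jacho-Chávez and Lewbel (2016) and Pan et al. (2024) rely on a linear index in the outcome equation, whereas our outcome functions are nonparametric and node-specific. Conley, Hansen and Rossi (2012) and Armstrong and Kolesár (2021) allow bounded violations for a fixed set of instruments or moments. Our proofs borrow the bias–variance duality of Donoho (1994), the recentering of Borusyak and Hull (2023), and the moment equation that governs tails in Kesten (1973) and Goldie (1991).

Section 2 describes the model, and Section 3 treats identification. Section 4 constructs the estimators, Section 5 derives the rates, and Section 6 concludes. The appendix contains the proofs.

## 2 Setup

For each node $i$ we observe an outcome $Y_i$, a binary treatment $D_i$, and a scalar covariate $Z_i$. Boldface collects a variable over nodes. The adjacency matrix $A$ is nonrandom and symmetric with zero diagonal, and its degrees satisfy $1\le n_i\le d$ for some $d\ge2$. The network may be countably infinite in Section 3 and has $n$ nodes thereafter.

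Write $W_{ij}=A_{ij}/n_i$ and let $\ell(i,j)$ be path distance. Set $N(i,k)=\{j:\ell(i,j)\le k\}$ and $\overline N(k)=\sup_i|N(i,k)|$.

### 2.1 Outcome Production

The exposure is $T_i=(D_i,f_i)$, where $f_i$ is a known function of the neighbors' treatments with a common finite range. An example is the indicator of having a treated neighbor. We observe $Y_i=Y_i(T_i)$, where, for $t=(t_1,t_2)$,
$$Y_i(t)=\mu_i^{(t)}(\mathbf Z)+g^{(t)}(V_i)+e_i^{(t)}.\tag{2.1}$$

**Assumption 2.1 (Outcomes).**

(i) The vectors $(V_i,(e_i^{(t)})_t)$ are i.i.d. and independent of $\mathbf Z$. The resistance $V_i$ is uniform on $[0,1]$, $E[e_i^{(t)}\mid V_i]=0$, and $E[(e_i^{(t)})^2]\le4$. Each $g^{(t)}$ is continuous on $[0,1]$.

(ii) Each $\mu_i^{(t)}$ is measurable with $|\mu_i^{(t)}|\le1$. For a given $\gamma\in(0,1)$ and all $k\ge1$,
$$|\mu_i^{(t)}(\mathbf z)-\mu_i^{(t)}(\mathbf z')|\le\gamma^k\quad\text{whenever }\mathbf z=\mathbf z'\text{ on }N(i,k-1).$$

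Equation (2.1) is the separable model in Assumption 3.4 of CS, with one change. Their first term depends only on node $i$'s included covariates, whereas ours may depend on every observable that shifts selection. Other numerical bounds in Assumption 2.1 would change only constants, as rescaling $Y_i$ shows.

### 2.2 Treatment Choice

As in CS, $D_i=1\{V_i\le P_i\}$, where $P_i=P_i(\mathbf Z)$ solves
$$P_i=F\big(\alpha+\beta_DZ_i+\lambda(W\mathbf P)_i\big),\qquad F(x)=1/(1+e^{-x}).\tag{2.2}$$

**Assumption 2.2 (Selection).**

(i) The $Z_i$ are i.i.d. on $[-1,1]$ with a density bounded away from zero.

(ii) $\beta_D>0$ and $0<|\lambda|<4$.

(iii) $z^\circ=-(\alpha+\lambda/2)/\beta_D$ lies in $(-1,1)$.

The system (2.2) is a sup-norm contraction with modulus $\rho=|\lambda|/4$, so its solution is unique (Lee, Li and Lin, 2014). When all covariates equal $z^\circ$, all propensity scores equal $1/2$.

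Let $\theta=(\alpha,\beta_D,\lambda)$. A *structure* is a choice of the functions and the error law in Assumption 2.1. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $\theta$, $d$, $\gamma$, and the law of $Z_i$.

## 3 Identification

The marginal exposure response (MER) and the MEE at node $i$ are
$$MER_i(t,p)=\mu_i^{(t)}(\mathbf Z)+g^{(t)}(p),\qquad MEE_i(t',t,p)=MER_i(t',p)-MER_i(t,p).$$
An MEE is *direct* if $t'=(1,t_2)$ and $t=(0,t_2)$. We call either object identified if the law of $(Y_i,\mathbf D,\mathbf Z)$ determines it for almost every $\mathbf Z$ and all $p$ in the support of $P_i$.

### 3.1 A Necessary and Sufficient Condition

Under Assumption 2.1,
$$E[Y_i\mid T_i=t,\mathbf Z]=\mu_i^{(t)}(\mathbf Z)+E[g^{(t)}(V_i)\mid D_i=t_1,P_i].\tag{3.1}$$
Both terms are functions of $\mathbf Z$, and only their decay can tell them apart. Let $\sigma_{ik}$ be the first time that simple random walk on the network is at distance at least $k$ from $i$. With $E_j$ denoting expectation for the walk started at $j$, and $\rho^\infty=0$, define
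$$u_{ik}(j)=E_j[\rho^{\sigma_{ik}}],\qquad \Gamma_i=\sup_{k\ge0}\gamma^{-k}u_{ik}(i)\in[1,\infty].$$

**Theorem 3.1 (Identification without Exclusion).** Let Assumptions 2.1 and 2.2 hold.

(i) If $\Gamma_i<\infty$, no MEE at $i$ with $t\ne t'$ is identified. In particular, two structures with linear $g^{(t)}$ give the same law of $(Y_i,\mathbf D,\mathbf Z)$, although their direct MEEs at $i$ are identically $0$ and $1/(2\Gamma_i)$. If $\Gamma=\sup_i\Gamma_i<\infty$, the same holds for the law of $(\mathbf Y,\mathbf D,\mathbf Z)$, with direct MEEs $0$ and $1/(2\Gamma)$ at all nodes.

(ii) Suppose that $\lambda>0$ or that the network is bipartite. If $\Gamma_i=\infty$, all MERs and MEEs at $i$ are identified.

The proof is in Appendix A.1.

### 3.2 Explicit Thresholds

Let $\kappa_d$ be the root in $(0,1)$ of $\rho(\kappa^2+d-1)=d\kappa$, namely
$$\kappa_d=\frac{2d-\sqrt{4d^2-(d-1)\lambda^2}}{|\lambda|}<\rho .$$

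**Corollary 3.1 (Sharp Thresholds).** Let Assumptions 2.1 and 2.2 hold.

(i) On every network with degrees at most $d$, $u_{ik}(i)\le C\kappa_d^k$. Hence $\gamma\ge\kappa_d$ implies $\Gamma\le C$, and identification fails.

(ii) On the infinite $d$-regular tree, the MEEs are identified if and only if $\gamma<\kappa_d$.

(iii) On the lattice $\mathbb Z^m$, for any $m\ge1$, they are identified if and only if $\gamma<\kappa_2$.

The proof is in Appendix A.1.

**Remark 3.1 (Strength of Interaction).** The condition $\gamma<\kappa_d$ is equivalent to $|\lambda|>4d\gamma/(d-1+\gamma^2)$, and the right side is below $4$. Every geometric decay rate is therefore compatible with both identification and a unique equilibrium. For example, $\kappa_2\approx0.127$ at the value $\lambda=1$ simulated by CS, and $\kappa_2\approx0.451$ at $\lambda=3$.

A finite network always has $\Gamma<\infty$. The relevant question there is how quickly the estimation error can vanish as the network grows.

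## 4 Estimation

We follow CS in making the response linear in $V_i$, but leave $\mu_i^{(t)}$ nonparametric.

**Assumption 4.1 (Linearity in Resistance).** $g^{(t)}(v)=\beta^{(t)}v$ with $|\beta^{(t)}|\le1$.

Fix $t\ne t'$. The target is $\overline{MEE}(p)=n^{-1}\sum_iMEE_i(t',t,p)$. Define
$$\pi_i^{(t)}=\Pr(T_i=t\mid\mathbf Z),\qquad \widetilde Y_i^{(t)}=\frac{1\{T_i=t\}Y_i}{\pi_i^{(t)}},\qquad Q_i^{(t)}=\frac{P_i+1-t_1}{2}.$$
Then $\pi_i^{(t)}\ge c$, and (3.1) gives $E[\widetilde Y_i^{(t)}\mid\mathbf Z]=\mu_i^{(t)}(\mathbf Z)+\beta^{(t)}Q_i^{(t)}$.

Let $\mathcal F_{ik}=\sigma(Z_j:j\in N(i,k))$. We use instruments $w_i=\sum_{k=1}^Kw_{ik}$, where $w_{ik}$ is bounded, is $\mathcal F_{ik}$-measurable, and satisfies $E[w_{ik}\mid\mathcal F_{i,k-1}]=0$. Set
$$\widehat\beta^{(t)}=\frac{2\sum_iw_i\widetilde Y_i^{(t)}}{\sum_iw_iP_i},\qquad \widehat\psi(t,p)=\frac1n\sum_i\Big\{\widetilde Y_i^{(t)}+\widehat\beta^{(t)}(p-Q_i^{(t)})\Big\}.\tag{4.1}$$
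The ratio is truncated to $[-1,1]$ and set to zero if undefined. The estimator is $\widehat{MEE}(p)=\widehat\psi(t',p)-\widehat\psi(t,p)$.

On the ring, a rate-optimal instrument has a simple form. Given $z_0,\dots,z_{k-1}$, solve for $0\le j<k$
$$p_j=F\Big(\alpha+\beta_Dz_j+\lambda\frac{p_{j-1}+p_{j+1}}2\Big),\quad b_j=\frac{|\lambda|p_j(1-p_j)}2,\quad r_j=\frac{b_j}{1-b_jr_{j-1}},\tag{4.2}$$
with $p_{-1}=p_k=1/2$ and $r_{-1}=0$. The product $G_k(z_0,\dots,z_{k-1})=r_0\cdots r_{k-1}$ measures how well this stretch of nodes transmits a shock. Put $G_0=1$.

With $K=\lceil(\log n)^2\rceil$, $R\ge1$, and indices modulo $n$, define
$$\begin{aligned}\tau_i(R)&=\min\{1\le k\le K:G_k(Z_i,\dots,Z_{i+k-1})\ge R\gamma^k\},\\ w_{ik}&=(\gamma\operatorname{sgn}\lambda)^k\,1\{\tau_i(R)=k\}\,(Z_{i+k}-EZ_i),\end{aligned}\tag{4.3}$$
where $\min\emptyset=\infty$ and $\gamma^\infty=0$. Each node thus uses the first covariate to its right whose transmission is at least $R$ times the bound on its direct effect.

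The *feasible estimator* uses neither $\theta$ nor the law of $Z_i$. Let $\Theta\subset\mathbb R^2\times(-4,4)$ be compact with $\theta$ in its interior.

1. Let $\widehat\theta$ minimize $\sum_i(D_i-P_i(\vartheta))^2$ over $\vartheta\in\Theta\cap n^{-1/2}\mathbb Z^3$, where $\mathbf P(\vartheta)$ solves (2.2) at $\vartheta$.
2. Compute $P_i$, $\pi_i^{(t)}$, $Q_i^{(t)}$ and (4.3) at $\widehat\theta$, replacing $EZ_i$ by the sample mean.
3. Apply (4.1) with the largest $R\in\{2,4,8,\dots\}$ such that $\sum_i\gamma^{2\tau_i(R)}\ge1$. Report zero if there is none.

## 5 Econometric Theory

Let Assumption 2.2 hold. The minimax risk is
$$\mathcal R_n=\inf_{\widehat{MEE}}\ \sup\ E\Big[\sup_{p\in[0,1]}\big|\widehat{MEE}(p)-\overline{MEE}(p)\big|\Big],$$
where the outer supremum is over structures satisfying Assumptions 2.1 and 4.1. Estimators may use $A$, $\gamma$, $\theta$, and the law of $Z_i$. Lower bounds therefore also apply when the first stage is unknown.

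### 5.1 Network Properties

The news about $P_i$ at distance $k$ is $\Delta_{ik}=E[P_i\mid\mathcal F_{ik}]-E[P_i\mid\mathcal F_{i,k-1}]$. Define
$$H_n(\epsilon)=\sum_{i=1}^n\sum_{k\ge1}E\big[(\epsilon|\Delta_{ik}|-\gamma^k)_+^2\big],\qquad \epsilon_n=\max\{\epsilon\in(0,1]:H_n(\epsilon)\le1\}.$$
The function $H_n$ measures the part of a selection effect of size $\epsilon$ that direct effects cannot imitate. The next two propositions allow us to evaluate it.

**Proposition 5.1 (Transmission on a Ring).** Under Assumption 2.2, the limit
$$\Lambda(s)=\lim_{k\to\infty}k^{-1}\log E[G_k(Z_0,\dots,Z_{k-1})^s]$$
exists for $s>0$. For each $\gamma<\kappa_2$, there is a unique $q>2$ with
$$\Lambda(q)=(q-2)\log\gamma.\tag{5.1}$$
The map $\gamma\mapsto q$ is an increasing bijection from $(0,\kappa_2)$ onto $(2,\infty)$, and $q\ge2\log(1/\gamma)/\log(\kappa_2/\gamma)$.

By a *finite regular tree* we mean a ball in the infinite $d$-regular tree, with $d\ge3$.

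**Proposition 5.2 (Transmission on a Tree).** Under Assumption 2.2, on a finite regular tree, $|\Delta_{ik}|\le C\kappa_d^k$ and
$$\Pr(|\Delta_{ik}|>y\kappa_d^k)\le2\exp\{-cy^2(d-1)^k\}\qquad\text{for all }y>0.$$

Both propositions are proved in Appendix A.2.

### 5.2 Asymptotic Properties

The following theorems maintain Assumptions 2.1, 2.2 and 4.1. Their proofs are in Appendix A.3.

**Theorem 5.1 (General Networks).** Let $K_n$ be the smallest positive integer with $n\rho^{2K_n}\le1/2$. On every network with degrees at most $d$, and for either sign of $\lambda$,
$$c\,\epsilon_n\le\mathcal R_n\le C\,\overline N(2K_n)^{1/2}\epsilon_n.$$
If $\gamma\ge\kappa_d$, then $\mathcal R_n\ge c$. For a direct MEE, the lower bounds persist when the effect is known to be constant.

If $\overline N(k)$ is bounded by a fixed polynomial in $k$, this determines the risk up to a power of $\log n$. On the ring there is no such gap.

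**Theorem 5.2 (Rings).** On the ring with $\gamma<\kappa_2$, let $q$ solve (5.1). As $n\to\infty$,
$$\mathcal R_n\asymp n^{-1/q}.$$
Moreover, the feasible estimator satisfies $\sup_p|\widehat{MEE}(p)-\overline{MEE}(p)|=O_P(n^{-1/q})$ uniformly over structures.

**Theorem 5.3 (Trees).** On finite regular trees with $\gamma<\kappa_d$, let $\xi=\log(\kappa_d/\gamma)/\log(d-1)$. As $n\to\infty$, $\mathcal R_n\le C(\log n)^{-\xi}$. If also $\gamma\ge\kappa_d/\sqrt{d-1}$, then
$$\mathcal R_n\asymp(\log n)^{-\xi}.$$

Together, these theorems show that some sequence of networks with degrees at most $d$ has $\mathcal R_n\to0$ if and only if $\gamma<\kappa_d$.

**Remark 5.1 (Why the Rates Differ).** Near the threshold, the information comes from rare neighborhoods in which transmission is close to its maximum. On a ring, such a neighborhood of radius $k$ involves $O(k)$ covariates. On a tree, it involves about $(d-1)^k$ covariates, so a sample contains one only for $k$ of order $\log\log n$.

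## 6 Conclusion

Under our assumptions, strategic take-up can replace an excluded instrument in the model of CS, and $\kappa_d$ is the exact limit of this replacement over networks with degrees at most $d$. The price is a slower rate of convergence, which we determine exactly on rings and, for $\kappa_d/\sqrt{d-1}\le\gamma<\kappa_d$, on trees.

We have not determined the tree rate for smaller $\gamma$, or the identification threshold for substitutes on general nonbipartite networks. Our estimators take $\gamma$ as given, and we do not derive their limit distributions.

## Appendix A: Proofs and Auxiliary Results

Conditional expectations given $\mathcal F_{ik}$ are defined everywhere by integrating out the remaining coordinates. All propensity scores lie in $[c,1-c]$.

### A.1 Proofs for the Identification Results

We repeatedly use a comparison principle. Suppose bounded functions satisfy $x\le f+\rho Wx$ and $y\ge f+\rho Wy$ on a set of nodes, and $x\le y$ elsewhere. Then $x\le y$ everywhere, because $\sup(x-y)_+\le\rho\sup(x-y)_+$.

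For $\delta=\mathbf P(\mathbf z')-\mathbf P(\mathbf z)$, the mean value theorem gives
$$\delta_j=\frac{a_j}4\{\beta_D(z_j'-z_j)+\lambda(W\delta)_j\},\qquad a_j=4\bar p_j(1-\bar p_j)\in[c,1],\tag{A.1}$$
with $\bar p_j$ between $P_j(\mathbf z)$ and $P_j(\mathbf z')$.

Fix $i$ and $k\ge1$. Write $\mathcal B=N(i,k-1)$, $u=u_{ik}$, $\sigma=\sigma_{ik}$, and $(J_m)$ for the walk. Then $u=\rho Wu$ on $\mathcal B$, $u=1$ elsewhere, and $u(i)\le\rho^k$. By comparison,
$$|P_j(\mathbf z')-P_j(\mathbf z)|\le u(j)\ \text{ for all }j,\quad\text{if }\mathbf z=\mathbf z'\text{ on }\mathcal B.\tag{A.2}$$
Since also $\|\delta\|_\infty\le C\|\mathbf z'-\mathbf z\|_\infty$, each $P_i$ is continuous in the product topology.

Let $\mathcal Gf(j)=E_j\sum_{m<\sigma}\rho^mf(J_m)$. This function solves $y=f+\rho Wy$ on $\mathcal B$ and vanishes elsewhere. On $\mathcal B$, Jensen's inequality gives
$$(I-\rho W)(u-u^2)=\rho W(u^2)-u^2\ge(\rho^{-1}-1)u^2.$$
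Comparison therefore yields
$$\mathcal G(u^2)\le\rho u/(1-\rho).\tag{A.3}$$

**Lemma A.1.** Suppose that $\lambda>0$ or that the network is bipartite. Let $z_j'\ge z_j+\eta$ when $\ell(i,j)=k$, with $\eta>0$, and let $z'_j=z_j$ otherwise. Suppose that
$$|P_j(\mathbf z)-1/2|\le Mu(j)\quad\text{for all }j\in\mathcal B\text{ with }\ell(i,j)\ge r.\tag{A.4}$$
Then $(\operatorname{sgn}\lambda)^k\{P_i(\mathbf z')-P_i(\mathbf z)\}\ge c\eta u(i)$, where $c$ may also depend on $M$ and $r$ but not on $k$. If $|z_j-z^\circ|\le u(j)^2$ on $\mathcal B$, then (A.4) holds with $r=0$ and $M=C$.

*Proof.* We may assume $u(i)>0$ and work on the component of $i$. Put $x_j=(\operatorname{sgn}\lambda)^{k-\ell(i,j)}\delta_j$. Under either hypothesis, (A.1) becomes
$$x_j=a_j\{\beta_D(z_j'-z_j)/4+\rho(Wx)_j\}.$$
Iterating this equation shows that $x\ge0$, so $x_j\ge c\eta$ at distance $k$. Stop the iteration at time $\sigma$ and apply Jensen's inequality under the probability density $\rho^\sigma/u(i)$. With $f=\log(1/a)$, this gives
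$$x_i\ge c\eta E_i\Big[\rho^\sigma e^{-\sum_{m<\sigma}f(J_m)}\Big]\ge c\eta u(i)\exp\{-\mathcal G(fu)(i)/u(i)\}.$$
Here we used the Markov property in the form $E_i[\rho^\sigma\sum_{m<\sigma}f(J_m)]=\mathcal G(fu)(i)$.

Let $j\in\mathcal B$. If $\ell(i,j)\ge r$, then $f(j)\le C|\bar p_j-1/2|\le C(M+1)u(j)$ by (A.2) and (A.4). If $\ell(i,j)<r$, then $f(j)\le C$, and applying $u=\rho Wu$ along a geodesic gives $u(j)\le(d/\rho)^ru(i)$. By (A.3) and $\mathcal G1\le1/(1-\rho)$, the ratio $\mathcal G(fu)(i)/u(i)$ is bounded independently of $k$.

For the last claim, apply (A.1) to $\mathbf z$ and the constant vector $z^\circ$. Comparison gives $|\mathbf P(\mathbf z)-1/2|\le u+\beta_D\mathcal G(u^2)/4\le Cu$. ∎

The next lemma ensures that higher moments of the outcome cannot defeat our lower bounds.

**Lemma A.2.** For any $\beta^{(t)}\in[0,1]$ and $g^{(t)}(v)=\beta^{(t)}v$, some error law satisfying Assumption 2.1(i) has the following property. Given $(\mathbf D,\mathbf Z)$, the $Y_i$ are independent standard logistic variables shifted by $\mu_i^{(T_i)}(\mathbf Z)+\beta^{(T_i)}Q_i^{(T_i)}$.

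*Proof.* Write $h=F'$, $\beta=\beta^{(t)}$, $m(v)=\beta(v+1-t_1)/2$, and $a(v)=\beta(v-1+t_1)/2$. Given $V_i=v$, let $\beta V_i+e_i^{(t)}$ have density
$$\partial_v\big[(v-1+t_1)h(y-m(v))\big]=h(y-m(v))-a(v)h'(y-m(v)),$$
independently across $t$. This is a density because $|h'|\le h$ and $|a(v)|\le1/2$. Its mean is $m(v)+a(v)=\beta v$, and its variance is $\pi^2/3-a(v)^2<4$.

Average the density over $v\le p$ if $t_1=1$, or over $v>p$ if $t_1=0$. The result is $h(y-m(p))$ in both cases. Finally, conditioning on $(\mathbf D,\mathbf Z)$ restricts each $V_i$ separately, so independence across nodes is preserved. ∎

**Proof of Theorem 3.1.** (i) Use the errors of Lemma A.2. In the first structure, set all $\mu$ and $\beta$ to zero. In the second, set $\beta^{(t)}=1/\Gamma_i$ and $\mu_i^{(t)}=-Q_i^{(t)}/\Gamma_i$. By (A.2), Assumption 2.1(ii) holds.

In both structures, $Y_i$ is standard logistic given $(\mathbf D,\mathbf Z)$. In the second, $MER_i(t,p)=(p-Q_i^{(t)})/\Gamma_i$, so the direct MEE is $1/(2\Gamma_i)$. For a general pair $t\neq t'$, modify only exposure $t'$. For the claim about $\mathbf Y$, apply the construction at every node with $\Gamma$ in place of $\Gamma_i$.

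(ii) Take two observationally equivalent structures $(\mu,g)$ and $(\tilde\mu,\tilde g)$, suppressing $t$. Let $\phi(p)$ be the average of $g-\tilde g$ over $[0,p]$ if $t_1=1$, or over $[p,1]$ if $t_1=0$. Then $\phi$ is continuously differentiable on $(0,1)$, and (3.1) gives $\phi(P_i)=\tilde\mu_i-\mu_i$ almost surely.

Resampling the covariates outside $N(i,k-1)$ shows that
$$|\phi(P_i(\mathbf z))-\phi(P_i(\mathbf z'))|\le2\gamma^k\tag{A.5}$$
for almost all pairs agreeing on $N(i,k-1)$. By continuity and full support, (A.5) holds for all such pairs.

Suppose that $\phi'(P_i(\mathbf z))\ne0$ for some $\mathbf z$. By continuity, we may assume that $z_j=z^\circ$ outside a finite set. Then (A.2) gives $P_j(\mathbf z)\to1/2$ uniformly as $\ell(i,j)\to\infty$. For large $r$, put $p_j=P_j(\mathbf z)$ if $\ell(i,j)<r$ and $p_j=1/2$ otherwise, and define
$$z_j^*=\{F^{-1}(p_j)-\alpha-\lambda(Wp)_j\}/\beta_D.$$
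This vector differs from $\mathbf z$ only at distances $r-1$ and $r$, where it is close to $z^\circ$. Its coordinates therefore lie in $[-1,1]$ for large $r$, and uniqueness gives $\mathbf P(\mathbf z^*)=p$.

For $k>r$, raise the coordinates of $\mathbf z^*$ at distance $k$ from $z^\circ$ to $1$. By Lemma A.1 and (A.2), $P_i$ moves by an amount between $cu_{ik}(i)$ and $\rho^k$. Thus (A.5) implies $u_{ik}(i)=O(\gamma^k)$, contradicting $\Gamma_i=\infty$.

Hence $\phi$ equals a constant $\phi_0$ on the support of $P_i$. This support is an interval, and it is nondegenerate by Lemma A.1. On it, $g-\tilde g=\partial_p[(p-1+t_1)\phi(p)]=\phi_0$, while $\mu_i-\tilde\mu_i=-\phi_0$ almost surely. The MERs coincide. ∎

**Proof of Corollary 3.1.** (i) Write $\kappa=\kappa_d$ and $y(j)=\kappa^{(k-\ell(i,j))_+}$. Every $j\in\mathcal B\setminus\{i\}$ has a neighbor closer to $i$, so
$$\rho(Wy)(j)\le\rho\{\kappa/d+(d-1)/(d\kappa)\}\,y(j)=y(j).$$
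After adding the constant $\kappa^{k-1}/(1-\rho)$ to $y$, the inequality $\rho Wy\le y$ also holds at $i$. Comparison gives $u(i)\le C\kappa^k$.

(ii) On the regular tree, the displayed inequality is an equality, and $\rho(Wy)(i)\ge y(i)$ because $\kappa<\rho$. Hence
$$u_{ik}(j)\ge\kappa_d^{\,k-\ell(i,j)}\quad\text{on }N(i,k).\tag{A.6}$$
Thus $u_{ik}(i)\asymp\kappa_d^k$. Trees are bipartite, so Theorem 3.1 applies.

(iii) On the lattice, $\ell(i,j)=\max_{s\in\{\pm1\}^m}s\cdot(j-i)$. Each such projection of the walk is a simple random walk on $\mathbb Z$, whose passage time to level $k$ has generating function $\kappa_2^k$ at $\rho$. Since $\sigma$ is the minimum of these times, $\kappa_2^k\le u_{ik}(i)\le2^m\kappa_2^k$. The lattice is also bipartite. ∎

### A.2 Proofs for the Network Properties

For the ring, write $\kappa=\kappa_2$ and $K=\lceil(\log n)^2\rceil$, and take $n$ large. Let $P_i^*$ be the value at $i$ of the equilibrium on $\{i-K,\dots,i+K\}$ with the two outer neighbors held at $1/2$.

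**Lemma A.3.** We have $c^k\le G_k\le\kappa^k$ and $|P_i-P_i^*|\le2\kappa^K$. Uniformly in the arguments and indices,
$$G_{k+l}(z_0,\dots,z_{k+l-1})\asymp G_k(z_0,\dots,z_{k-1})\,G_l(z_k,\dots,z_{k+l-1}),\qquad G_k(z^\circ,\dots,z^\circ)\asymp\kappa^k,\tag{A.7}$$
$$(\operatorname{sgn}\lambda)^k\,\partial P_i^*/\partial z_{i+k}\asymp G_k(z_i,\dots,z_{i+k-1})\qquad(1\le k\le K).\tag{A.8}$$
The mirror image of (A.8) holds to the left of $i$.

*Proof.* In (4.2), $b_j\in[c,\rho/2]$. Since $\kappa=(\rho/2)/(1-\rho\kappa/2)$, any $r_{-1}\in[0,\kappa]$ gives $r_j\in[c,\kappa]$ for $j\ge0$. This bounds $G_k$.

Now replace $p_{-1},p_k$ by arbitrary values in $[0,1]$, and $r_{-1}$ by any value in $[0,\kappa]$. By comparison, $p_j$ changes by at most $\kappa^{j+1}+\kappa^{k-j}$. This also proves the bound on $P_i-P_i^*$.

The map $(b,r)\mapsto b/(1-br)$ has partial derivatives at most $4$ and $\kappa^2$ on the relevant rectangle. Hence the absolute changes in the $r_j$ sum to at most $C$, and their product changes by a bounded factor. Splitting the product proves the first part of (A.7). Taking $p_j\equiv1/2$ and $r_{-1}=\kappa$ proves the second.

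For (A.8), let dots denote derivatives in $z_{i+k}$. Elimination from the left end of the arc gives $\dot p_j=(\operatorname{sgn}\lambda)r_j\dot p_{j+1}$ for $j<i+k$, where $r_j$ follows the recursion in (4.2). Eliminating also from the right gives, at $j=i+k$,
$$\dot p_j=\frac{\beta_Dp_j(1-p_j)}{1-b_j(r+r')}\asymp1\qquad\text{for some }r,r'\in[0,\kappa].$$
Finally, $r_i\cdots r_{i+k-1}\asymp G_k$ by the stability just proved. ∎

**Proof of Proposition 5.1.** By (A.7) and independence, $\log EG_k^s$ is additive in $k$ up to an error of at most $Cs$. Fekete's lemma, applied in both directions, shows that the limit exists and that
$$|\log EG_k^s-k\Lambda(s)|\le Cs.\tag{A.9}$$
The function $\Lambda$ is finite and convex, and $\Lambda(s)\le s\log\kappa$. By full support and continuity, $(EG_k^s)^{1/s}\to\max G_k\ge c\kappa^k$ as $s\to\infty$. Letting $s\to\infty$ and then $k\to\infty$ in (A.9) gives $\Lambda(s)/s\to\log\kappa$.

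Since $\Lambda(2)<0$, the function
$$\frac{\Lambda(s)}{s-2}=\frac{\Lambda(s)-\Lambda(2)}{s-2}+\frac{\Lambda(2)}{s-2}$$
increases continuously and strictly from $-\infty$ to $\log\kappa$ on $(2,\infty)$. This proves the bijection. The lower bound on $q$ follows from $(q-2)\log\gamma\le q\log\kappa$. ∎

**Lemma A.4.** Let $\gamma<\kappa_2$, $\tau=\tau_i(R)$, and $G_k=G_k(Z_i,\dots,Z_{i+k-1})$. For large $n$, uniformly in $1\le R\le n^2$,
$$E\gamma^{2\tau}\asymp R^{-q},\qquad E\sum_{k=1}^KG_k^2\,1\{G_k\ge R\gamma^k\}\le CR^{2-q}.$$

*Proof.* By (A.7), $G_k\le CG_{k-1}$, so $G_\tau\asymp R\gamma^\tau$ on $\{\tau<\infty\}$. Let $L_k=G_k^q\gamma^{(2-q)k}$. Equations (5.1) and (A.9) give $EL_k\asymp1$. Then (A.7) gives $E[L_K\mid Z_i,\dots,Z_{i+k-1}]\asymp L_k$. Summing over the events $\{\tau=k\}$,
$$E[L_K;\tau<\infty]\asymp E[L_\tau;\tau<\infty]\asymp R^qE\gamma^{2\tau}.$$
On $\{\tau=\infty\}$, we have $L_K\le R^{q-2}\kappa^{2K}=o(1)$. This proves the first claim.

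For the second, $G_{\tau+l}\le CG_\tau\kappa^l$ bounds the sum by $CR^2\gamma^{2\tau}$. ∎

**Proof of Proposition 5.2.** The first bound follows from (A.2) and Corollary 3.1(i).

By comparison, changing $z_j$ alone changes $P_i$ by at most $E_i\rho^{\sigma_j}$, where $\sigma_j$ is the hitting time of $j$. On a tree, this expectation is the product of $E_m\rho^{\sigma_{m'}}$ over consecutive nodes $m,m'$ of the geodesic from $i$ to $j$.

Let $x=\kappa_d/(d-1)$. On the infinite regular tree each factor equals $x$, because $x^{\ell(\cdot,m')}$ solves $y=\rho Wy$ away from $m'$. If $m$ is at distance $l$ from the leaves of the finite tree, the two walks agree for $l$ steps. The factor is then at most $x+\rho^l$. A geodesic contains at most two nodes for each $l$, so
$$E_i\rho^{\sigma_j}\le x^{\ell(i,j)}\prod_{l\ge0}(1+\rho^l/x)^2\le Cx^{\ell(i,j)}.$$
Given $\mathcal F_{i,k-1}$, the variable $\Delta_{ik}$ is therefore a centered function of at most $d(d-1)^{k-1}$ independent coordinates, each with influence at most $Cx^k$. Apply Proposition A.1(i). ∎

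### A.3 Proofs for the Asymptotic Results

For instruments as in Section 4, define
$$S=\sum_iE[w_iP_i],\qquad B=\sum_{i,k}\gamma^kE|w_{ik}|,\qquad U=\sum_{i,k}Ew_{ik}^2=\sum_iEw_i^2.$$
Suppressing $t$, let $m_i=\mu_i+\beta(1-t_1)/2$, $m_{ik}=E[m_i\mid\mathcal F_{i,k-1}]$, and $X=\sum_{i,k}w_{ik}m_{ik}$.

**Lemma A.5.** We have $EX^2\le C\overline N(2K)U$. If $S>0$, then
$$E\sup_p\Big|\widehat\psi(t,p)-\frac1n\sum_iMER_i(t,p)\Big|\le C\Big\{\frac1{\sqrt n}+\frac{B+\sqrt{U+EX^2}}S+\frac{(\overline N(2K)+n\rho^{2K})U}{S^2}\Big\}.$$

*Proof.* Each sum $\sum_kw_{ik}m_{ik}$ consists of martingale differences, so it is centered with variance at most $CEw_i^2$. These sums are independent for nodes more than $2K$ apart. This bounds $EX^2$.

Let $\zeta_i=\widetilde Y_i-m_i-\beta P_i/2$. Given $\mathbf Z$, these variables are centered, have bounded variances, and are independent beyond distance two. Also, $|m_i-m_{ik}|\le\gamma^k$. Hence
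$$E\Big|\sum_iw_i(\widetilde Y_i-\beta P_i/2)\Big|\le C\sqrt U+B+\sqrt{EX^2}.\tag{A.10}$$
Approximating $P_i$ by $E[P_i\mid\mathcal F_{iK}]$, with error at most $\rho^K$, gives
$$\operatorname{Var}\Big(\sum_iw_iP_i\Big)\le2\{\overline N(2K)+n\rho^{2K}\}U.\tag{A.11}$$
On the event $\sum_iw_iP_i\ge S/2$, use (A.10) to bound $|\widehat\beta-\beta|$. On its complement, use $|\widehat\beta-\beta|\le2$, (A.11), and Chebyshev's inequality. Finally, the error of $\widehat\psi$ is at most $|n^{-1}\sum_i\zeta_i|+|\widehat\beta-\beta|$. ∎

**Proof of Theorem 5.1.** Put $\epsilon=\epsilon_n$ and
$$s_{ik}=\operatorname{sgn}(\Delta_{ik})(\epsilon|\Delta_{ik}|-\gamma^k)_+,\qquad w_{ik}=s_{ik}-E[s_{ik}\mid\mathcal F_{i,k-1}].$$
Then $\sum_{i,k}Ew_{ik}^2\le H_n(\epsilon)\le1$.

*Lower bound.* Let $w_i=\sum_{k\ge1}w_{ik}$, which is a finite sum, and write
$$\eta_i=\epsilon P_i-w_i=\epsilon E[P_i\mid Z_i]+\sum_{k\ge1}(\epsilon\Delta_{ik}-w_{ik}).$$
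The $k$th summand is $\mathcal F_{ik}$-measurable and bounded by $2\gamma^k$ in absolute value. With $b=(1-\gamma)/4$, the choice
$$\beta^{(t')}=b\epsilon,\qquad\mu_i^{(t')}=-b\{\eta_i+\epsilon(1-t_1')\}/2$$
therefore satisfies Assumptions 2.1(ii) and 4.1. Set the functions for all other exposures to zero. Compare this structure with the zero structure, using Lemma A.2 for both.

Given $(\mathbf D,\mathbf Z)$, the locations of $Y_i$ differ by $1\{T_i=t'\}bw_i/2$. Since $(-\log F')''\le1/2$, shifting a logistic law by $y$ produces Kullback–Leibler divergence at most $y^2/4$. The total divergence is thus at most $b^2/16$.

One target is zero, and the other is affine in $p$ with slope $b\epsilon$. They are at least $b\epsilon/2$ apart for every $\mathbf Z$, so Proposition A.1(ii) gives $\mathcal R_n\ge c\epsilon$. Modifying all exposures in the same way leaves the divergence bound unchanged and makes the direct MEE the constant $b\epsilon/2$.

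If $\gamma\ge\kappa_d$, then $|\Delta_{ik}|\le C\gamma^k$ by (A.2) and Corollary 3.1(i). Hence $\epsilon_n\ge c$.

*Upper bound.* The target is bounded, so we may assume $\overline N(2K_n)\epsilon^2<1$. Then $H_n(\epsilon)=1$ by continuity, and $H_n(\epsilon)\le n\epsilon^2$ gives $\epsilon\ge n^{-1/2}$.

Use the instruments $w_{ik}$ for $k\le K_n$. The omitted terms of $H_n$ total at most $n\rho^{2K_n}\le1/2$. Since $E[w_{ik}P_i]=E[s_{ik}\Delta_{ik}]$,
$$\epsilon S=\sum_i\sum_{k\le K_n}\big(Es_{ik}^2+\gamma^kE|s_{ik}|\big)\ge(1+B)/2.$$
Apply Lemma A.5 with $U\le1$. ∎

**Proof of Theorem 5.2.** *Lower bound.* Define $\Delta_{ik}^*$ from $P_i^*$ as $\Delta_{ik}$ is defined from $P_i$. It vanishes for $k>K$, and orthogonality gives $\sum_kE(\Delta_{ik}-\Delta_{ik}^*)^2\le4\kappa^{2K}$.

By (A.8), $|\Delta_{ik}^*|\le C_1\max(G_k^+,G_k^-)$ for some $C_1\ge1$, where $G_k^\pm$ is computed from $i$ in the two directions. Lemma A.4 then gives
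$$H_n\big(1/(C_1R)\big)\le CnR^{-q}+8n\kappa^{2K}.$$
This is at most one when $R$ is a large multiple of $n^{1/q}$. Theorem 5.1 yields the lower bound.

*Upper bound.* Use (4.3) with $R\asymp n^{1/q}$. Lemma A.4 gives $nE\gamma^{2\tau}\asymp1$, so $B,U\le C$.

For a continuously differentiable $f$, we have $\operatorname{Cov}(Z_i,f(Z_i))\ge\operatorname{Var}(Z_i)\inf f'$. Apply this in the coordinate $Z_{i+k}$ and use (A.8) to obtain
$$E[w_{ik}P_i^*]\ge cR\gamma^{2k}\Pr(\tau_i=k).$$
Thus $S\ge cR-Cn\kappa^K\ge cR/2$ for large $n$.

To avoid a logarithmic loss, group the terms of $X$ by the covariate that serves as the instrument:
$$X=\sum_j(Z_j-EZ_j)X_j,\qquad X_j=\sum_{k=1}^K(\gamma\operatorname{sgn}\lambda)^k1\{\tau_{j-k}=k\}\,m_{j-k,k}.$$
The variable $X_j$ depends only on $Z_{j-2K+1},\dots,Z_{j-1}$. For $n>4K$, two distinct indices cannot each lie in the other's window. The terms of $X$ are therefore orthogonal.

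A subseries of $\sum_k\gamma^k$ is at most $(1-\gamma)^{-1}$ times its first term. Consequently, $X_j^2\le C\sum_k\gamma^{2k}1\{\tau_{j-k}=k\}$, and $EX^2\le CnE\gamma^{2\tau}\le C$. Lemma A.5 now bounds the risk by $C(n^{-1/2}+R^{-1}+KR^{-2})\le Cn^{-1/q}$.

*First-stage estimation.* Let $\phi_i=(1,Z_i,(W\mathbf P)_i)'$ and $\delta(\vartheta)=\mathbf P(\vartheta)-\mathbf P$. By (2.2),
$$\phi_i'(\vartheta-\theta)=F^{-1}(P_i(\vartheta))-F^{-1}(P_i)-\vartheta_3(W\delta(\vartheta))_i.$$
Hence $\sum_i\{\phi_i'(\vartheta-\theta)\}^2\le C\|\delta(\vartheta)\|_2^2$, where constants may now depend on $\Theta$.

Equation (A.8) with $k=1$ gives $\operatorname{Var}(P_i\mid Z_i)\ge c$ for large $n$, so $\operatorname{Var}((W\mathbf P)_i\mid Z_i)\ge c$. The eigenvalues of $E\phi_i\phi_i'$ are therefore bounded away from zero. Each $\phi_i$ is within $\rho^K$ of an $\mathcal F_{i,K+1}$-measurable vector. By Chebyshev's inequality, the eigenvalues of $n^{-1}\sum_i\phi_i\phi_i'$ are also bounded away from zero with probability tending to one.

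On that event, $\|\delta(\vartheta)\|_2\ge c\sqrt n\|\vartheta-\theta\|$. The grid point $\vartheta_0$ nearest $\theta$ has $\|\delta(\vartheta_0)\|_2\le C$ by contraction. If $\widehat\theta=\vartheta$, then
$$2\langle\mathbf D-\mathbf P,\delta(\vartheta)-\delta(\vartheta_0)\rangle\ge\|\delta(\vartheta)\|_2^2-\|\delta(\vartheta_0)\|_2^2.$$
The $D_i$ are independent given $\mathbf Z$, so Proposition A.1(i) bounds the conditional probability of this event by $C\exp(-cn\|\vartheta-\theta\|^2)$. Summing over the grid gives $\widehat\theta-\theta=O_P(n^{-1/2})$.

*The feasible estimator.* We use Le Cam's discretization argument. With probability arbitrarily close to one, $\widehat\theta$ lies among a bounded number of grid points. By a union bound, it suffices to treat a deterministic sequence $\theta_n=\theta+O(n^{-1/2})$.

By contraction, replacing $\theta$ with $\theta_n$ changes each $P_i$, $\pi_i^{(t)}$ and $r_j$ by $O(n^{-1/2})$, uniformly. For large $n$ and $k\le K$, $G_k$ thus changes by a factor in $[1/2,2]$. The resulting stopping times satisfy $\tau_i(R/2)\le\tau_i'(R)\le\tau_i(2R)$, so $E\gamma^{2\tau_i'(R)}\asymp R^{-q}$ for $2\le R\le n$.

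The sum $\sum_i\gamma^{2\tau_i'(R)}$ is nonincreasing in $R$. Its terms are at most $R^{-2}$ and are independent beyond distance $K$. Its variance is therefore $O(KR^{-2})=o(1)$ when $R\asymp n^{1/q}$. With probability tending to one, the selected $R$ lies in $[cn^{1/q},Cn^{1/q}]$. This interval contains boundedly many powers of two, so we may also treat $R$ as deterministic.

The upper-bound argument applies to the instruments built from $\tau_i'$, since $G_{\tau_i'}\ge R\gamma^{\tau_i'}/2$ when $\tau_i'<\infty$. By (A.10) and (A.11),
$$\sum_iw_i(\widetilde Y_i-\beta P_i/2)=O_P(1),\qquad \Pr\Big(\sum_iw_iP_i\ge cR\Big)\to1.$$
Replacing $P_i$, $\pi_i^{(t)}$ and $EZ_i$ by their estimates changes each sum by
$$O_P(n^{-1/2})\sum_i\gamma^{\tau_i'}(1+|Y_i|)=O_P(1),$$
by the Cauchy–Schwarz inequality. Thus $\widehat\beta-\beta=O_P(1/R)$. The remaining plug-in errors in $\widehat\psi$ are $O_P(n^{-1/2})$. All these bounds are uniform over structures. ∎

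**Proof of Theorem 5.3.** Write $\kappa=\kappa_d$.

*Lower bound.* Take $C_1\ge1$ with $|\Delta_{ik}|\le C_1\kappa^k$, and put $\epsilon=(\gamma/\kappa)^L/C_1$ for a positive integer $L$. The terms of $H_n(\epsilon)$ with $k\le L$ vanish. For $k>L$, Proposition 5.2 and $\gamma^2(d-1)\ge\kappa^2$ give
$$\Pr(\epsilon|\Delta_{ik}|>\gamma^k)\le2\exp\{-c(\gamma/\kappa)^{2(k-L)}(d-1)^k\}\le2\exp\{-c(d-1)^L\}.$$
Since $\sum_k\kappa^{2k}<\infty$, we obtain $H_n(\epsilon)\le Cn\exp\{-c(d-1)^L\}$. This is at most one for some $L$ with $(d-1)^L\asymp\log n$. Hence $\epsilon_n\ge c(\log n)^{-\xi}$, and Theorem 5.1 applies.

*Upper bound.* For a small fixed $\delta>0$, let $k$ be the largest integer with $(d-1)^k\le\delta\log n$. Put $K=\lfloor\log n/(4\log d)\rfloor$. Consider the $n'\ge cn(d-1)^{-k}$ nodes at distance at least $k$ from the leaves. Inequality (A.6) holds at each of them.

For such a node, let $O_i$ be the event that $|Z_j-z^\circ|\le u_{ik}(j)^2$ throughout $N(i,k-1)$. Let $O_i^\pm$ be the event that $O_i$ occurs and $\pm Z_j\ge1/2$ for every $j$ at distance $k$. By (A.6),
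$$-\log\Pr(O_i^\pm)\le C\sum_{r=0}^k(k-r+1)(d-1)^r\le C\delta\log n.$$
Define
$$w_{ik}=(\operatorname{sgn}\lambda)^k\Big\{\frac{1_{O_i^+}}{\Pr(O_i^+)}-\frac{1_{O_i^-}}{\Pr(O_i^-)}\Big\},$$
and set all other instruments to zero. These instruments are centered given $\mathcal F_{i,k-1}$, with $B=2n'\gamma^k$ and $U\le2n^{1+C\delta}$.

Couple the laws of $\mathbf Z$ given $O_i^+$ and given $O_i^-$ so that the two vectors differ only at distance $k$. Lemma A.1 with $\eta=1$ then gives $S\ge cn'\kappa^k\ge n^{1-o(1)}$.

Finally, $\overline N(2K)+n\rho^{2K}\le Cn^{1-c}$ with $c$ independent of $\delta$. For small $\delta$, every term in Lemma A.5 other than $B/S$ is at most a negative power of $n$. The remaining term satisfies $B/S\le C(\gamma/\kappa)^k\le C(\log n)^{-\xi}$. ∎

### A.4 Auxiliary Propositions

**Proposition A.1.**

(i) (McDiarmid, 1989.) Let $f$ be a function of independent variables that changes by at most $c_j$ when its $j$th argument changes. Then $\Pr(|f-Ef|\ge y)\le2\exp(-2y^2/\sum_jc_j^2)$ for $y>0$.

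(ii) (Le Cam's two-point bound; see Tsybakov, 2009, Chapter 2.) Suppose two laws have Kullback–Leibler divergence at most $1/2$, and their targets are at least $\Delta$ apart for every realization of the data. Then every estimator has expected error at least $\Delta/4$ under one of them.

Part (ii) permits targets that depend on $\mathbf Z$. The two errors sum to at least $\Delta$ pointwise, and Pinsker's inequality shows that the minimum of the two densities has mass at least $1/2$.
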